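# The Number of Transient Events in Global Robust Practical Output Regulation of Nonlinear Systems in Output Feedback Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many events are needed to regulate an uncertain nonlinear plant from an arbitrarily large initial state. The plant is in output feedback form with relative degree $r$. It has smooth nonlinearities of arbitrary growth and input-to-state practically stable inverse dynamics. Its parameters and exosystem state lie in a known compact set. Using exact error samples and inputs of unrestricted size, we construct an event-triggered controller that reaches any prescribed accuracy within any prescribed time. If the inverse dynamics are absent or start in a prescribed ball, the transient takes $r^2+2r-1$ inter-event intervals and at most $r+1$ input values, however large the other states are. Sampling is then periodic with a fixed period. For general initial states, the number of exceptional intervals is bounded in terms of the initial state of the inverse dynamics alone. This dependence cannot be removed in general, and $r+1$ is the optimal worst-case number of input values for fixed-time settling when $r\ge2$. We also treat measurable disturbances with a polynomial bound in the output, together with bounded noise, for plants without inverse dynamics. If $r\ge3$, or if $r=2$ and noise is present, the optimal worst-case number of events for settling from size $R$ into a sufficiently large fixed ball is of order $\log\log R$.

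## I. Introduction

Robust output regulation asks for a controller that makes an uncertain plant track references and reject disturbances produced by an exosystem. The linear theory rests on the internal model principle [1], and a framework for global nonlinear regulation is given in [2].

Event-triggered control aims to carry out such tasks with few samples and input updates [3]. Its usual resource guarantee is a positive lower bound on the inter-event times. As emphasized in [4], it matters whether this bound is uniform over initial states. If it is not, a globally stable design gives no global bound on the resources it uses.

Event-triggered output feedback has been developed for several classes of nonlinear systems [5]–[7]. Liu and Huang solved the global robust practical output regulation problem for relative degree one in [8], and for the output feedback form with any relative degree in [9]. The inter-event bound in [9] is $\delta^2/c_0$, where $c_0$ depends on the whole initial state. That paper adds a term to its trigger to reduce the number of events in the initial stage, but does not quantify this number. The bounds in [7] and in the recent funnel design [10] also depend on the initial data. Time regularization [11] enforces a uniform dwell time under growth conditions on the sampling error. For general plants in output feedback form, no uniform dwell time is possible (Theorem 3.2).

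In this paper we show that the *number* of transient events can nevertheless be bounded. Let $z$ be the state of the inverse dynamics and $x\in\mathbb R^r$ the remaining state. We obtain three results.

1. Under assumptions weaker than those of [9], and likewise with exact samples and unrestricted inputs, one controller achieves $|e(t)|\le\epsilon$ for all $t\ge T$ from every initial state. It generates at most
$$1+N(\|z(0)\|)+\ell/h$$
events in any time interval of length $\ell$, where $h$ is independent of the initial state. For $z(0)$ in a prescribed ball, $N=r^2+2r-1$ and the transient uses at most $r+1$ input values. This is an average dwell-time condition in the sense of [12], uniform over all $x(0)$.
2. The number $r+1$ is optimal for fixed-time settling, already for a chain of $r\ge2$ integrators. There are also plants for which no bound independent of $z(0)$ exists.
3. Consider plants without inverse dynamics under bounded noise and measurable disturbances with a polynomial output bound. Settling from size $R$ into a sufficiently large fixed ball takes $\Theta(\log\log R)$ events in the worst case. The lower bound holds for $r\ge3$, and for $r=2$ with nonzero noise.

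To our knowledge, no earlier design for this class has an event bound independent of $x(0)$.

There are three difficulties. First, the unmeasured states have no known bound and can cause escape in arbitrarily short time. We obtain a bound on $x$ from the times of the first few events. Second, a contraction by a fixed factor per event needs more and more events as $x(0)$ grows. We instead remove the derivatives of the error one at a time with $r$ pulses, each so fast that it barely disturbs the derivatives already removed. Third, the size of $z$ must be guessed, and a wrong guess must not let a large $x$ excite $z$.

Some ingredients are borrowed. Scaling a sampled integrator chain to dominate nonlinearities is used in [7], [13]. Probing a plant briefly to estimate what the next control action needs appears in [14]. Switching to stronger controllers within a prescribed overshoot allowance goes back to [15]. The bound $r+1$ uses a classical type of moment argument [16].

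Section II formulates the problem. Section III constructs the controller and states the lower bounds. Section IV gives an example, and Section V concludes. The appendix contains two proofs and one technical lemma.

**Notation.** The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Projection onto a closed interval $J$ is $\operatorname{proj}_J$. The triple $(A_c,B_c,C_c)$ describes a chain of $r$ integrators, and $A_d=\exp(A_c)$, $B_d=\int_0^1\exp(A_c\tau)B_c\,d\tau$. The pair $(A_d,B_d)$ is controllable and $(C_c,A_d)$ is observable.

## II. Problem Formulation and Preliminaries

Consider the plant
$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x_i&=x_{i+1}+g_i(z,y,v,w),\quad i=1,\dots,r-1,\\
\dot x_r&=b(w)u+g_r(z,y,v,w),\qquad y=x_1,
\end{aligned}\tag{1}
$$
with exosystem and regulated error
$$\dot v=S(v),\qquad e=y-q(v,w).\tag{2}$$
All functions are smooth, $w$ is an unknown constant vector, and $b(w)>0$. Write $\mu=(v,w)$.

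**Assumption 2.1.** There is a known compact set $\Omega$ with $\mu(t)\in\Omega$ for all $t\ge0$.

In particular, $b=b(w)$ lies in a known interval $[b_m,b_M]$ with $b_m>0$.

**Assumption 2.2.** There are a $C^1$ function $V(z,\mu)\ge0$, a known class $\mathcal K_\infty$ function $\alpha$, and known nonnegative nondecreasing functions $\alpha_1,\alpha_2,\gamma$ such that, for $\mu\in\Omega$,
$$\|z\|\le\alpha_1(V),\qquad V\le\alpha_2(\|z\|),\qquad \dot V\le-\alpha(V)+\gamma(|e|).$$
If $z$ is absent, we take $V=0$.

**Remark 2.1.** The functions $\alpha_1,\alpha_2,\gamma$ need not vanish at zero. The hypotheses of [9] imply Assumption 2.2 with $V=V_0(z-\mathbf z(v,w))$, in the notation of that paper. We do not need the regulator equations to be solvable, or the steady-state input to be a polynomial.

The controller has the following form. At time $t_k$, with $t_0=0$, it receives $e(t_k)$. From the samples and sampling times received so far, it chooses a value $u_k$, a waiting time $\tau_k\in(0,\infty)$, and an open interval $I_k\ni e(t_k)$, called the window. Then
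$$
\begin{aligned}
u(t)&=u_k,\qquad t\in[t_k,t_{k+1}),\\
t_{k+1}&=\min\big\{t_k+\tau_k,\ \inf\{t>t_k: e(t)\notin I_k\}\big\}.
\end{aligned}\tag{3}
$$
The sensor thus needs only a timer and two thresholds. Every sample counts as an event, whether or not the input changes.

If $I_k$ is bounded, the solution exists on $[t_k,t_{k+1}]$. Indeed, $e$ is bounded there, so $z$ is bounded by Assumption 2.2, and $x$ solves a linear equation with bounded forcing. Also, $t_{k+1}>t_k$ by continuity.

**Problem 2.1.** Given $\epsilon\in(0,1]$ and $T>0$, find a controller (3), a number $h>0$ and a nondecreasing function $N$ such that, for all initial states and all $\mu$ satisfying Assumption 2.1:

1. the solution exists on $[0,\infty)$, $t_k\to\infty$, and $z,x,u$ are bounded;
2. $|e(t)|\le|e(0)|+\epsilon$ for all $t\ge0$, and $|e(t)|\le\epsilon$ for all $t\ge T$;
3. $t_{k+1}-t_k=h$ for all but at most $N(\|z(0)\|)$ indices $k$.

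Property 3 gives the event bound stated in the introduction.

Our lower bounds cover a larger class of controllers. A *hold law* is any deterministic rule that produces a right-continuous piecewise constant input, with $u|_{[0,t]}$ determined by the measured signal on $[0,t]$. It may process that signal continuously. For $\rho>0$ and a given trajectory, put
$$t_\rho=\inf\{t\ge0:\|x(t')\|\le\rho\text{ for all }t'\ge t\}.$$
Let $M_\rho$ be the number of maximal intervals of constancy of $u$ that meet $[0,t_\rho)$. This is the number of input values used for settling. We set $t_\rho=M_\rho=\infty$ if the trajectory is not defined on $[0,\infty)$ or does not settle.

We will work with $\xi=(\xi_0,\dots,\xi_{r-1})$, where $\xi_j=e^{(j)}$.

**Proposition 2.1.** There are smooth functions $\varphi_j(z,\mu,\xi_0,\dots,\xi_{j-1})$, $0\le j\le r$, such that
$$\xi_j=x_{j+1}+\varphi_j\quad(j<r),\qquad \dot\xi_{r-1}=bu+\varphi_r.\tag{4}$$
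For $Z\ge0$ and $B\ge1$ there is a constant $\Phi(Z,B)$ with the following property. If $\mu\in\Omega$, $V\le Z$, $0\le j<r$, $0<H\le1$, and
$$|\xi_i|\le B\quad(i\le j),\qquad |\xi_i|\le BH^{j-i}\quad(i>j),$$
then
$$H^{r-j}|\varphi_r|\le\Phi(Z,B)H.\tag{5}$$

*Proof.* Take $\varphi_0=-q$ and $\varphi_{j+1}=g_{j+1}+D\varphi_j$, where $y=\xi_0+q$ and
$$D=f\cdot\partial_z+S\cdot\partial_v+\sum_i\xi_{i+1}\partial_{\xi_i}.$$
This gives (4). Assign weight $i$ to $\xi_i$. The operator $D$ raises weights by at most one. By induction, for $j\ge1$ the function $\varphi_j$ is a polynomial in $\xi_1,\dots,\xi_{j-1}$ whose monomials have weight at most $j-1$. Its coefficients are smooth in $(z,\xi_0,\mu)$.

Under the hypotheses, these coefficients are bounded. If a monomial of $\varphi_r$ has factors $\xi_i$ with $i>j$, the sum of $i-j$ over those factors is at most $r-1-j$. Every monomial is therefore bounded by a constant times $H^{-(r-1-j)}$. ∎

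## III. Main Results

We first construct three routines. The listening routine bounds $\xi$, the pulse routine makes one component of $\xi$ small, and the periodic routine keeps the error small. Throughout the construction, Assumptions 2.1 and 2.2 hold. Constants may depend on the known data in those assumptions and in (1), (2), but not on the actual value of $\mu$.

**Listening.** Let $\delta,\theta\in(0,1]$. Starting at an event time $t_*$, run $r-1$ inter-event intervals with
$$u_k=0,\qquad \tau_k=\theta/r,\qquad I_k=\big(e(t_k)-\delta/r,\ e(t_k)+\delta/r\big).$$
Call the final time $t^\circ$. Then $t^\circ-t_*<\theta$, and $|e(t)-e(t_*)|<\delta$ throughout. For $r=1$ the routine is empty.

**Lemma 3.1.** From $Z$, $e(t_*)$ and the event times, one can determine a number $B\ge1$ such that $V(t_*)\le Z$ implies $\|\xi(t^\circ)\|_\infty\le B$.

*Proof.* During the routine, $V\le Z+\gamma(|e(t_*)|+1)$. This gives a known bound $G$ on $|y|$ and all $|g_i|$. By variation of constants,
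$$\Big|y(t)-\sum_{i=1}^r x_i(t^\circ)\frac{(t-t^\circ)^{i-1}}{(i-1)!}\Big|\le2G,\qquad t\in[t_*,t^\circ].$$
The displayed polynomial is thus bounded by $3G$ at $r$ distinct known times. Inverting the Vandermonde matrix bounds $x(t^\circ)$. The triangular relations (4) then bound $\xi(t^\circ)$. ∎

**Pulse $j$.** Let $0\le j<r$, $n=r-j$, $s\in\{-1,1\}$, $B\ge1$, $\eta\in(0,1]$ and $H>0$. At an event time $t_*$, set
$$u=sH^{-n}.$$
Take samples at $t_*+lH^2$, $l=1,\dots,r$. Let $\Delta^i$ be the $i$th forward difference of the sequence $e(t_*+lH^2)$ at $l=0$, with $\Delta^0=e(t_*)$. Compute
$$
\hat a=\operatorname{proj}_{[0,B]}\Big(\frac{-s\Delta^j}{H^{2j}}\Big),\qquad
\hat b=\operatorname{proj}_{[b_m,b_M]}\Big(\frac{sH^n\Delta^r}{H^{2r}}\Big),\qquad
\tau^\circ=\Big(\frac{n!\,(\hat a+\eta)}{\hat b}\Big)^{1/n}.\tag{6}
$$
End the pulse at $t^\circ=t_*+H\tau^\circ$. A pulse uses one input value and $r+1$ inter-event intervals.

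**Lemma 3.2.** Given $Z,B,\eta$, there are $C\ge1$ and $\bar H\in(0,1]$ such that, for $H\le\bar H$, the duration satisfies $rH^2<t^\circ-t_*\le CH$ whatever the samples are. Suppose in addition that
$$V(t_*)\le Z,\qquad\|\xi(t_*)\|_\infty\le B,\qquad s\xi_j(t_*)\le0.$$
Then the solution exists during the pulse, and:

- (a) $|\xi_i(t)-\xi_i(t_*)|\le CH$ throughout, for $i<j$;
- (b) $s\xi_j(t_*)-CH\le s\xi_j(t)\le\eta+CH$ throughout, and $|\xi_j(t^\circ)-s\eta|\le CH$;
- (c) $s\xi_{j+1}(t^\circ)>0$ if $j<r-1$;
- (d) $\|\xi(t^\circ)\|_\infty\le CH^{1-n}$ and $|\hat b-b|\le CH$.

*Proof.* All constants in $O(\cdot)$ depend only on $Z,B,\eta$. The projections give
$$\underline\tau:=(n!\,\eta/b_M)^{1/n}\le\tau^\circ\le(n!(B+1)/b_m)^{1/n}=:\bar\tau.$$
This proves the claim about the duration.

*Step 1: the trajectory.* Consider the solution with the input held on the whole interval $[t_*,t_*+H\bar\tau]$. Define
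$$\zeta_i(\tau)=H^i\xi_{j+i}(t_*+H\tau)\quad(0\le i<n),\qquad P(\tau)=\xi_j(t_*)+sb\,\tau^n/n!.$$
By (4),
$$\zeta_i'=\zeta_{i+1}\quad(i<n-1),\qquad\zeta_{n-1}'=sb+H^n\varphi_r,$$
and $|\zeta_i(0)-P^{(i)}(0)|\le BH$.

Take $BH<1$, and consider the largest initial part of $[0,\bar\tau]$ on which
$$|\zeta_i-P^{(i)}|\le1\ \ (i<n),\qquad|\xi_i-\xi_i(t_*)|\le1\ \ (i<j),\qquad V\le Z+1.$$
On this part, (5) applies with $Z+1$ and $B'=B+1+b_M\exp(\bar\tau)$. Hence $H^n\varphi_r=O(H)$. Also $|\dot\xi_i|\le B'$ for $i<j$, and $\dot V\le\gamma(B')$. Integration gives
$$\zeta_i-P^{(i)}=O(H),\qquad\xi_i-\xi_i(t_*)=O(H)\ \ (i<j),\qquad V\le Z+O(H).\tag{7}$$
For small $H$ these estimates are strictly stronger than the defining inequalities. The solution therefore exists and satisfies (7) on all of $[0,\bar\tau]$. This proves (a) and the first part of (d).

*Step 2: the estimates.* By the mean value theorem for finite differences, $\Delta^i/H^{2i}$ is a value of $e^{(i)}$ on $[t_*,t_*+iH^2]$. Step 1 then gives
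$$\Delta^j/H^{2j}=\xi_j(t_*)+O(H),\qquad sH^n\Delta^r/H^{2r}=b+O(H).$$
The true values $-s\xi_j(t_*)$ and $b$ lie in the projection intervals. Hence $\hat a=-s\xi_j(t_*)+O(H)$ and $\hat b=b+O(H)$, which completes (d).

*Step 3: the final state.* By (6),
$$sP(\tau^\circ)=s\xi_j(t_*)+(b/\hat b)(\hat a+\eta)=\eta+O(H).$$
Since $sP$ is increasing, (7) gives (b). If $n\ge2$, then
$$s\zeta_1(\tau^\circ)\ge b_m\underline\tau^{\,n-1}/(n-1)!-O(H),$$
which is positive for small $H$. This is (c). ∎

Part (c) tells the controller the sign of the next pulse without further measurement.

**Periodic routine.** Fix $K_c,K_o$ such that $A_d+B_dK_c$ and $A_d-K_oC_c$ are Schur. Given a period $h$ and $\hat b\in[b_m,b_M]$, start at time $t_*$ with $\chi=0$ and apply
$$u_k=\frac{K_c\chi_k}{\hat b\,h^r},\qquad
\chi_{k+1}=(A_d-K_oC_c)\chi_k+B_dK_c\chi_k+K_oe(t_k).\tag{8}$$

**Lemma 3.3.**

- (i) For each $Z$ there are $h(Z),\eta(Z)\in(0,1]$, depending also on $\epsilon$, with the following property. Let $h=h(Z)$, $\|\xi(t_*)\|_\infty\le2\eta(Z)$ and $|\hat b-b|\le\eta(Z)$. Then $|\xi_i|\le\epsilon h^{-i}/4$ for all $i$, as long as $V\le Z$.
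- (ii) For any $h$ and $\hat b$, if (8) runs forever and $e,z$ are bounded, then $x,u,\chi$ are bounded.

*Proof.* (i) Put $\zeta_i=h^i\xi_i$ and $\tau=(t-t_*)/h$. Then
$$\zeta'=A_c\zeta+B_c(K_c\chi+d),\qquad d=(b/\hat b-1)K_c\chi+h^r\varphi_r,$$
with $\chi$ held between samples. Let $Q(\tau)$ be the supremum of $\|(\zeta,\chi)\|_\infty$ over $[0,\tau]$. For $d=0$ the sampled closed loop is Schur, by the separation principle. Hence there is $c\ge1$, independent of $h$, with
$$Q(\tau)\le c\Big(\|\zeta(0)\|_\infty+\sup_{[0,\tau]}|d|\Big).$$
While $\|\zeta\|_\infty\le1$ and $V\le Z$, inequality (5) with $j=0$ and $H=h$ gives
$$Q\le c\big(2\eta+\Phi(Z,1)h+\eta\|K_c\|_1Q/b_m\big).$$
Choose $\eta$ and $h$ so that $c\eta\|K_c\|_1/b_m\le1/2$ and $2c(2\eta+\Phi(Z,1)h)\le\epsilon/4$. Then $Q\le\epsilon/4$, so $\|\zeta\|_\infty$ cannot reach $1$.

(ii) The $g_i$ are bounded. On each period, $y(t_k+\tau)$ therefore differs by a uniformly bounded amount from
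$$\sum_{i=1}^r x_i(t_k)\frac{\tau^{i-1}}{(i-1)!}+bu_k\frac{\tau^r}{r!}.$$
These polynomials are uniformly bounded on $[0,h]$, so their coefficients are bounded. Thus $x$, $u$ and $K_c\chi$ are bounded. Since $A_d-K_oC_c$ is Schur, (8) shows that $\chi$ is bounded. ∎

**The controller.** Fix $\rho_0\ge0$ and let
$$Z_*=\max\{\alpha_2(\rho_0),\ \alpha^{-1}(\gamma(\epsilon)+1)\}.$$
By Assumption 2.2,
$$|e|\le\epsilon\ \text{ and }\ V\ge Z_*\quad\Longrightarrow\quad\dot V\le-1.\tag{9}$$

The controller runs in rounds $m=1,2,\dots$. Round $m$ starts at time $\sigma_m$, with $\sigma_1=0$. It uses the guess $V\le Z_m$, where
$$Z_m=Z_*+1\quad(m\text{ odd}),\qquad Z_m=Z_*+m\quad(m\text{ even}).$$
Its other parameters are
$$
\begin{gathered}
\delta_m=2^{-m-1}\epsilon,\qquad Y_m=|e(\sigma_m)|+\delta_m,\qquad
\theta_m=2^{-m}\min\Big\{T,\frac1{1+\gamma(Y_m)}\Big\},\\
h_m=h(Z_m),\qquad\eta_m=\min\{\eta(Z_m),\delta_m/4\}.
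\end{gathered}
$$
The round has three stages.

1. Listen with $\delta=\delta_m/2$ and $\theta=\theta_m/2$. Let $B_0$ be the bound of Lemma 3.1 for $Z_m$. Set $s_0=-1$ if the last sample is positive, and $s_0=1$ otherwise.
2. For $j=0,\dots,r-1$, apply pulse $j$ with sign $s_j=(-1)^js_0$, bound $B_j$, accuracy $\eta_m$ and window $(-Y_m,Y_m)$. With $C_j,\bar H_j$ given by Lemma 3.2 for $(Z_m,B_j,\eta_m)$, use
$$H_j=\min\Big\{\bar H_j,\ \frac{\eta_m}{rC_j},\ \frac{\theta_m}{2rC_j}\Big\},\qquad B_{j+1}=C_jH_j^{\,1-r+j}.$$
Abort the round if $e$ leaves the window, or if $|e|>\epsilon/4$ after the last pulse.
3. Run (8) with period $h_m$, the last estimate $\hat b$, and window $(-\epsilon/2,\epsilon/2)$. Abort the round if $e$ leaves the window. If $m$ is even, also end the round after $\lceil m/h_m\rceil$ periods.

When a round ends or is aborted, the next one starts at the same event. We call stages 1 and 2 the *burst*. Whether or not the guess is right, a burst lasts at most $\theta_m$ and keeps $|e|\le Y_m$. It uses at most $r+1$ input values and at most
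$$(r-1)+r(r+1)=r^2+2r-1$$
inter-event intervals.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, for any $\epsilon\in(0,1]$, $T>0$ and $\rho_0\ge0$, this controller solves Problem 2.1 with
$$h=h_1,\qquad N(\rho_0)=r^2+2r-1.$$
Moreover, there is $\rho>0$ such that $t_\rho\le T$ and $M_\rho\le r+1$ for every $x(0)\in\mathbb R^r$ and every $\|z(0)\|\le\rho_0$.

*Proof.* *Step 1: a round in which $V\le Z_m$ is not aborted.* Lemma 3.1 and the choice of $s_0$ supply the hypotheses of Lemma 3.2 for pulse $0$. Parts (c) and (d) for pulse $j$ supply them for pulse $j+1$.

We have $\sum_jC_jH_j\le\eta_m$. By (a) and (b), throughout the pulses,
$$|e|<|e(\sigma_m)|+\delta_m/2+2\eta_m\le Y_m.$$
Thus no pulse is interrupted. At the end of the burst, (a), (b) and (d) give
$$\|\xi\|_\infty\le2\eta_m<\epsilon/4,\qquad|\hat b-b|\le\eta_m.$$
By Lemma 3.3(i), stage 3 keeps $|e|\le\epsilon/4$ and is not aborted.

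*Step 2: a bound on $V$ that does not involve $x(0)$.* During burst $m$, $V$ increases by at most $\gamma(Y_m)\theta_m\le2^{-m}$. During stage 3, $\max\{V,Z_*\}$ does not increase, by (9). Neither fact depends on the guess being right. Therefore, in all rounds,
$$V\le\bar Z:=\max\{\alpha_2(\|z(0)\|),Z_*\}+1.\tag{10}$$

*Step 3: the number of rounds.* If $\|z(0)\|\le\rho_0$, then $\bar Z=Z_1$. By Step 1, round $1$ lasts forever.

In general, let $\bar m$ be the least even integer with $Z_*+\bar m\ge\bar Z$. If round $\bar m$ is reached, it is not aborted. Its stage 3 lasts at least $\bar m$ time units, so by (9) it ends with $V\le Z_*$. The estimates of Step 2 then give $V\le Z_*+1$ throughout round $\bar m+1$, which therefore lasts forever.

Thus there are at most $\bar m+1$ rounds. Each round that ends contains finitely many events. The last round is odd and runs (8) forever with period $h_1$. Together with (10) and Lemma 3.3(ii), this proves property 1.

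*Step 4: the error.* Burst $m$ raises $|e|$ by at most $\delta_m$, and $\sum_m\delta_m=\epsilon/2$. In stage 3, $|e|\le\epsilon/2$. Hence
$$|e(t)|\le\max\{|e(0)|,\epsilon/2\}+\epsilon/2$$
for all $t$, and $|e|\le\epsilon$ from the first time that stage 3 is entered. Only bursts precede that time, so it is at most $\sum_m\theta_m\le T$. This proves property 2.

*Step 5: the count.* If $\|z(0)\|\le\rho_0$, only the intervals of the first burst can have length different from $h_1$. In general, stage 3 of an odd round has at most one such interval. Their total number is thus at most
$$(\bar m+1)(r^2+2r)+\sum_{m\le\bar m,\ m\text{ even}}\lceil m/h_m\rceil.$$
This is a nondecreasing function of $\|z(0)\|$, which proves property 3.

Finally, let $\|z(0)\|\le\rho_0$. After the first burst, $V\le Z_1$ and $|\xi_i|\le\epsilon h_1^{-i}/4$. By (4), $\|x\|$ is then bounded by a constant $\rho$ independent of the initial state. The burst ends by time $T$ and uses at most $r+1$ input values. ∎

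**Remark 3.1.** For $\|z(0)\|\le\rho_0$, the nonlinearities, the size of $\Omega$, and the numbers $\epsilon,T$ affect the pulse sizes and the period. They do not affect the transient count. We have not optimized the period. As $x(0)$ grows, the pulses may become arbitrarily large and the samples arbitrarily close.

The next theorem shows that Theorem 3.1 cannot be improved in three respects. All three plants satisfy Assumptions 2.1 and 2.2 with $e=y$. In (ii) and (iii), $\dot x_i=x_{i+1}$ for $2\le i\le r$, and $x_{r+1}$ stands for $u$.

**Theorem 3.2.**

**(i)** Consider $y^{(r)}=u$ with $r\ge2$, and let $\rho,T>0$. If a hold law achieves $t_\rho\le T$ for all $x(0)$, then $M_\rho\ge r+1$ for some $x(0)$.

**(ii)** Let $\dot x_1=x_2+wy^2$, $w\in\{-1,1\}$, and $x(0)=(R,0,\dots,0)$ with $R>0$. If a hold law prevents finite escape for both values of $w$, then for one of them it changes the input before time $7/R$.

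**(iii)** Let
$$\dot z_1=-z_1-\|z\|^2z_2,\qquad\dot z_2=-z_2+\|z\|^2z_1,\qquad\dot x_1=x_2+z_1\|z\|^2(1+y^2),$$
with $z(0)=(R,0)$ and $R\ge6$. Every piecewise constant input for which the solution exists on $[0,1]$ has at least $R^2/8-r-2$ jumps there.

The proof is in Appendix A.

Theorem 3.1 uses exact samples and the smoothness of the exogenous signal. To see what happens without them, consider
$$
\begin{gathered}
\dot x=A_cx+B_cbu+d(t),\qquad y=x_1,\qquad\tilde y=y+\nu(t),\\
|d_i(t)|\le L(1+|y(t)|^p),\qquad|\nu(t)|\le\bar\nu.
\end{gathered}\tag{11}
$$
Here $L,p>0$ and $\bar\nu\ge0$ are known, and $b\in[b_m,b_M]$ is an unknown constant. The disturbance $d$ is measurable and the noise $\nu$ is continuous. The controller and the trigger see $\tilde y$ in place of $e$. A *run* is a closed-loop trajectory consistent with (11).

**Theorem 3.3.** Let $r\ge2$.

**(i)** There are a controller (3) and positive constants $C,\rho,T,h$ with the following property. For $R\ge3$, every maximal run with $\|x(0)\|\le R$ is defined on $[0,\infty)$ and has an index $K\le C\log\log R$ such that $t_\rho\le t_K\le T$ and $t_{k+1}-t_k\ge h$ for all $k\ge K$.

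**(ii)** Suppose $r\ge3$ or $\bar\nu>0$. For each $\rho>0$ there is $C'$ such that, for every hold law and all sufficiently large $R$, some run with $\|x(0)\|\le R$ satisfies
$$M_\rho\ge\frac{\log\log R}{\log(2r+1/p)}-C'.$$

The proof is in Appendix B.

**Remark 3.2.** Take $r\ge3$, $\bar\nu=0$ and $d_i=v_i(1+y^2)$ with $|v_i|\le1$. If $v$ comes from a given smooth exosystem, $r+1$ input values suffice from every initial state. If $v$ is merely measurable, the worst-case number is unbounded and of order $\log\log R$. The regularity supplied by the exosystem thus matters in the transient, although our controller contains no internal model.

## IV. An Example

Consider the controlled hyper-chaotic Lorenz system treated in [9]:
$$
\begin{aligned}
\dot z_1&=a_1z_1+a_2y,&\dot x_1&=x_2+a_4z_1+a_5y-z_1z_2,\\
\dot z_2&=a_3z_2+z_1y,&\dot x_2&=bu+a_6z_1.
\end{aligned}
$$
Let $e=y-v_1$, where $\dot v_1=v_2$, $\dot v_2=-v_1$ and $\|v\|\le1$. Suppose each $a_i$ is within $1$ of the corresponding entry of $(-8,1,-6,2,-1,-2)$, and $b\in[b_m,b_M]$ with $b_m>0$.

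For $V=z_1^4+z_2^2$, Young's inequality gives
$$\dot V\le-28z_1^4+8|z_1|^3|y|-10z_2^2+2|z_1z_2y|\le-9V+3(|e|+1)^4.$$
Hence Theorem 3.1 applies with $r=2$.

The first burst holds $u=0$ for one interval. It then applies $u=s_0H_0^{-2}$ for the time $H_0\sqrt{2(|e(t_*)|+\eta_1)/\hat b}$, where $t_*$ is the start of this pulse. This brings $e$ close to zero but leaves a large $\dot e$. The second pulse applies $u=-s_0H_1^{-1}$ for the time $H_1(\hat a+\eta_1)/\hat b$, where $\hat a$ estimates $|\dot e|$ and $\hat b$ is estimated afresh. This removes $\dot e$ while barely moving $e$. Each pulse takes three intervals.

For $\|z(0)\|\le\rho_0$ and every $x(0)\in\mathbb R^2$, the transient therefore consists of seven intervals and three input values. From $t_7\le T$ on, sampling is periodic and $|e|\le\epsilon$.

## V. Conclusion

For smooth plants in output feedback form satisfying Assumptions 2.1 and 2.2, exact samples allow global fixed-time practical regulation with an event bound that depends on the initial state only through the inverse dynamics. When these start in a prescribed ball, the transient needs at most $r+1$ input values, which is optimal in the worst case for $r\ge2$. For the rough disturbance model (11), with $r\ge3$ or with $r=2$ and noise, the optimal count is of order $\log\log R$. We do not know whether the number of transient samples in Theorem 3.1 can be reduced from order $r^2$ to order $r$.

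## Appendix

### A. Proof of Theorem 3.2

**(i)** Fix $y(0)=R_0>\rho\exp(T)$. This determines the first input value $u_0$. Give all other components of $x(0)$ the value $R_0+|u_0|T$. While $u=u_0$ and $t\le T$, we have $x_r\ge R_0$, and hence $x_i\ge R_0$ for all $i$. The first jump of $u$ therefore occurs at a time $t_1<t_\rho$, and $x_i(t_1)\ge R_0$ for all $i$.

Let $\bar y$ be $y$ minus its Taylor polynomial of degree $r-1$ at $t_\rho$. That polynomial and its derivatives are bounded by $\rho\exp(T)$ on $[0,T]$. Hence
$$\bar y^{(i)}(t_1)>0,\qquad\bar y^{(i)}(t_\rho)=0\quad(0\le i<r),\qquad\bar y^{(r)}=u.$$
Integration by parts gives
$$\int_{t_1}^{t_\rho}(t-t_1)^ju(t)\,dt=(-1)^{j+1}j!\,\bar y^{(r-1-j)}(t_1),\qquad0\le j<r.\tag{12}$$

Suppose $[t_1,t_\rho)$ consists of $m\le r-1$ intervals of constancy of $u$, with right endpoints $t_1+\ell_1,\dots,t_1+\ell_m$. Put $Q(\tau)=\tau\prod_{i=1}^m(1-\tau/\ell_i)$. Since $Q(t-t_1)$ vanishes at all endpoints,
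$$\int_{t_1}^{t_\rho}Q'(t-t_1)u(t)\,dt=0.$$
But $Q'(\tau)=\sum_{j=0}^m(-1)^jc_j\tau^j$ with all $c_j>0$, so (12) makes this integral negative. Thus at least $r$ input values follow $u_0$.

**(ii)** The first input value $u_0$ is the same for both values of $w$. Suppose it is held on $[0,7/R)$ in both cases. There, $x_2(t)=u_0t^{r-1}/(r-1)!$.

If $x_2\ge-R^2/2$ on $[0,2/R]$, take $w=1$. Then $y\ge R$ and $\dot y\ge y^2/2$, so $y$ escapes by time $2/R$.

Otherwise, $x_2\le-R^2/2$ on $[2/R,7/R)$. Take $w=-1$. Then $\dot y\le-y^2-R^2/2$ on that interval, so $y$ escapes by time $(2+\pi\sqrt2)/R<7/R$.

**(iii)** On $[0,1]$ we have $\|z\|=R\exp(-t)\ge2$. The polar angle $\vartheta$ of $z$ satisfies $\dot\vartheta=\|z\|^2$, so
$$\vartheta(1)=R^2(1-\exp(-2))/2>\pi R^2/8.$$
Moreover,
$$\frac{d}{dt}\arctan y=\frac{x_2}{1+y^2}+\|z\|\cos\vartheta\,\dot\vartheta.$$
Between consecutive zeros of $\cos\vartheta$, the integral of the last term has absolute value at least $4>\pi$. Somewhere in each such half-turn, $x_2$ must therefore have the sign opposite to that of $\cos\vartheta$.

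There are at least $R^2/8-2$ complete half-turns, so $x_2$ has at least $R^2/8-3$ sign changes. Each differentiation loses at most one sign change, and $u=x_2^{(r-1)}$. ∎

### B. Proof of Theorem 3.3

**Part (i).** The constants $c,c_1,c_2,c_3$ depend only on the known data in (11), and $c$ may change from line to line.

*Step 1: listening.* Run $r-1$ intervals with $u_k=0$, $\tau_k=1$, and windows of radius $2\bar\nu+1$ centered at $\tilde y(t_k)$. Then $|y|\le Y:=|\tilde y(0)|+r(2\bar\nu+1)$. Let $\sigma$ be the length of the shortest of these intervals. As in Lemma 3.1, Lagrange interpolation bounds the final state by
$$\|x\|_\infty\le c(Y+Y^p)\sigma^{1-r}.\tag{13}$$
During this stage, $|\dot y|\le c(R+R^p)$. An interval shorter than $1$ requires $y$ to move by at least $1$. Hence $1/\sigma\le c(R+R^p)$, and the right side of (13) is bounded by a polynomial in $R$.

*Step 2: one block.* A block consists of $2r$ periods of length $H\le1$, with windows $I_k=\mathbb R$. Put $\zeta_i=H^{i-1}x_i$ and $U=H^ru$, and measure time in periods. Then
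$$\zeta'=A_c\zeta+B_cbU+\tilde d,\qquad\tilde d_i=H^id_i.$$
Suppose a bound $\|\zeta(0)\|_\infty\le A$ is known, with $A\ge1$. Assume for now that $\|\tilde d\|_\infty\le1$.

Apply $U=A$ during the first $r$ periods. On $[0,r]$, $\tilde y$ differs by at most $c$ from the polynomial of degree $r$ whose derivatives of orders $0,\dots,r$ at time $r$ are $\zeta_1(r),\dots,\zeta_r(r),bA$. Interpolating the $r+1$ samples, and projecting the gain estimate onto $[b_m,b_M]$, gives
$$\|\hat\zeta-\zeta(r)\|_\infty\le c_1,\qquad|\hat b-b|\le c_1/A.$$

During the next $r$ periods, apply the values that steer $\hat\zeta$ to zero in the model $\zeta^+=A_d\zeta+B_d\hat bU$. They are bounded by $cA$, so the gain error contributes at most a constant. Thus, for some $c_2,c_3\ge1$ independent of $A$ and $H$,
$$\|\zeta(2r)\|_\infty\le c_2,\qquad\|\zeta\|_\infty\le c_3A\ \text{ on }[0,2r].\tag{14}$$

Now choose
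$$H=\kappa A^{-p},\qquad\kappa=\min\big\{1,\ [L(1+(2c_3)^p)]^{-1}\big\}.$$
Then $\|\tilde d\|_\infty\le1$ as long as $|y|\le2c_3A$. The second bound in (14) holds on any initial part of the block on which $\|\tilde d\|_\infty\le1$. Hence $|y|$ never reaches $2c_3A$, and (14) is justified.

*Step 3: iteration.* Let $A_0$ be the larger of $c_2$ and the bound (13). Define
$$A_{l+1}=c_2(A_l/c_2)^\theta,\qquad\theta=\frac{p(r-1)}{1+p(r-1)},$$
and run block $l$ with $A=A_l$. We have $c_2\le A_{l+1}\le A_l$. In the scaling of block $l+1$, the final state of block $l$ has maximum norm at most
$$c_2(A_l/A_{l+1})^{p(r-1)}=A_{l+1}.$$
So every block starts with a valid bound.

Since $\log(A_l/c_2)=\theta^l\log(A_0/c_2)$, we have $A_l\le2c_2$ after $O(\log\log R)$ blocks. From then on, the period is at least $h=\kappa(2c_2)^{-p}$, and (14) bounds $\|x\|$ by a constant $\rho$. Counting backwards, the earlier blocks have total duration at most $2r\kappa\sum_{i\ge0}2^{-p\theta^{-i}}<\infty$. This gives $T$.

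**Part (ii).** Fix $b$, and let $\iota_i$ be the $i$th unit vector. Put
$$\beta=\frac1{2r+1/p},\qquad D_k=R^{\beta^k},\qquad A_k=1+(D_{k+1}/L)^{1/p}.$$
Let $\kappa=\min\{1,L\}$ if $r\ge3$, and $\kappa=\min\{1,\bar\nu\}$ if $r=2$. Since $\beta(2r-2+1/p)<1$, there is $D_*>\max\{\rho,4/\kappa\}$ such that $D_{k+1}\ge D_*$ implies
$$D_{k+1}\le D_k/2,\qquad c_r\big(8A_k^2/D_k^2\big)^{1/(2r-2)}\le D_{k+1}^{-2}.\tag{15}$$
Here $c_r$ is the constant of Lemma A.1 below. For $R\ge D_*$, let $K$ be the largest index with $D_K\ge D_*$. Then
$$K+1\ge\frac{\log\log R-\log\log D_*}{\log(1/\beta)}.$$
We will find a run with $M_\rho\ge K+1$.

*Induction hypothesis.* There are a time $t_k$, a closed interval $\Lambda_k\subset[-R,R]$ of radius $D_k$, and runs $x^\lambda$ on $[0,t_k]$, $\lambda\in\Lambda_k$, with these properties.

- They start at $x^\lambda(0)=\lambda\iota_r$ and have the same measured signal. Their common input has $k$ jumps in $(0,t_k]$.
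- For some $0\le\psi_k\le\sum_{l=1}^kD_l^{-2}$,
$$x^\lambda(t_k)-x^{\lambda'}(t_k)=(\lambda-\lambda')(\iota_r+\psi_k\iota_{r-1}).$$
- If $r\ge3$, the noise is zero. If $r=2$, its absolute value is at most $\sum_{l=1}^k2/D_l$.

This holds for $k=0$ with $t_0=0$ and $\Lambda_0=[-R,R]$.

*Induction step.* Let $k<K$, and let $u_k$ be the common input value at $t_k$. Let $P_\lambda$ be the polynomial output obtained from $x^\lambda(t_k)$ with $u=u_k$ and $d=0$. Its invariant in Lemma A.1 is
$$E(P_\lambda)=x_r^\lambda(t_k)^2-2bu_kx_{r-1}^\lambda(t_k).$$
This is a monic quadratic in $\lambda$, so its second difference with step $D_k/2$ equals $D_k^2/2$. Hence $|E(P_{\lambda_*})|\ge D_k^2/8$ for some $\lambda_*$ within $D_k/2$ of the center of $\Lambda_k$. By Lemma A.1 and (15), the set
$$G=\{t\ge t_k:|P_{\lambda_*}(t)|\le A_k\}$$
has measure at most $D_{k+1}^{-2}$.

Let $\Lambda_{k+1}\subset\Lambda_k$ have center $\lambda_*$ and radius $D_{k+1}$. Continue the run $\lambda_*$ with input $u_k$, zero disturbance and constant noise. Put $\psi(t)=\psi_k+\operatorname{meas}(G\cap[t_k,t])$. For $\lambda=\lambda_*+\ell\in\Lambda_{k+1}$, define
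$$x^\lambda(t)=x^{\lambda_*}(t)+\ell\big(\iota_r+\psi(t)\iota_{r-1}\big).$$
This trajectory solves the differential equation in (11), with the same measured signal as the run $\lambda_*$, if we take
$$d_{r-1}=\ell(\dot\psi-1),\qquad
\begin{cases}d_{r-2}=-\ell\psi,&r\ge3,\\ \nu^\lambda=\nu^{\lambda_*}-\ell\psi,&r=2,\end{cases}$$
and set the other disturbances to zero.

We check the bounds in (11). By (15), $\psi\le2D_{k+1}^{-2}$, so $|\ell\psi|\le2/D_{k+1}\le\kappa$. For $r\ge3$ this gives $|d_{r-2}|\le L$. For $r=2$, the noise is continuous and bounded by
$$\sum_{l=1}^{k+1}2/D_l\le4/D_*\le\bar\nu.$$
Almost everywhere on $G$, $d_{r-1}=0$. Outside $G$, $|y^\lambda|\ge A_k-1$, so
$$|d_{r-1}|\le D_{k+1}\le L|y^\lambda|^p.$$

Let $t_{k+1}$ be the next jump of the hold law in response to the common measured signal. By causality, all these trajectories are runs up to that time. If $t_{k+1}=\infty$, the two extreme runs differ by $2D_{k+1}>2\rho$ in $x_r$ forever, so one of them has $M_\rho=\infty$. Otherwise the induction hypothesis holds for $k+1$.

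*Conclusion.* At time $t_K$, the two extreme runs differ by $2D_K>2\rho$ in $x_r$. One of them is outside the ball of radius $\rho$. Any maximal continuation of it has $t_\rho>t_K$, and hence $M_\rho\ge K+1$. ∎

### C. One Technical Lemma

**Lemma A.1.** Let $P$ be a real polynomial of degree at most $r$, where $r\ge2$. Then
$$E(P)=\big(P^{(r-1)}\big)^2-2P^{(r)}P^{(r-2)}$$
is constant. If $E(P)\ne0$, then for every $A>0$,
$$\operatorname{meas}\{t\in\mathbb R:|P(t)|\le A\}\le c_r\big(A^2/|E(P)|\big)^{1/(2r-2)},$$
where $c_r$ depends only on $r$.

*Proof.* The derivative of $E(P)$ vanishes because $P^{(r+1)}=0$. If $E(P)\ne0$, then $P$ is not constant, and the set is a union of at most $r$ compact intervals. Consider one of length $\ell>0$. Rescale it to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $r$. This gives $|P^{(i)}|\le cA\ell^{-i}$ on the interval, with $c$ depending only on $r$. Hence $|E(P)|\le3c^2A^2\ell^{2-2r}$. Solving for $\ell$ and summing over the intervals proves the claim. ∎

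## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] J. Huang and Z. Chen, "A general framework for tackling the output regulation problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] T. Liu and Z.-P. Jiang, "Event-based control of nonlinear systems with partial state and output feedback," *Automatica*, vol. 53, 2015.

[6] L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, "Event-triggered output feedback control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] J. Peralez, V. Andrieu, M. Nadri, and U. Serres, "Event-triggered output feedback stabilization via dynamic high-gain scaling," arXiv:1605.07425, 2016.

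[8] W. Liu and J. Huang, "Event-triggered global robust output regulation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] W. Liu and J. Huang, "Global robust practical output regulation for nonlinear systems in output feedback form by output-based event-triggered control," arXiv:1803.01694, 2018.

[10] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[11] M. Abdelrahim, R. Postoyan, J. Daafouz, and D. Nešić, "Stabilization of nonlinear systems using event-triggered output feedback controllers," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[12] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision and Control*, 1999.

[13] C. Qian and H. Du, "Global output feedback stabilization of a class of nonlinear systems via linear sampled-data control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

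[14] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[15] D. E. Miller and E. J. Davison, "An adaptive controller which provides an arbitrarily good transient and steady-state response," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[16] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
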